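# Saturation of the Mutual Information of Population Codes from a Covariance Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the law found by Kang and Sompolinsky for the Mutual Information between a discrete stimulus and $N$ independent, non-identical neurons. The information missing from the responses is of order $N^{-1/2}e^{-D_*}$, where $D_*$ is the Chernoff Distance between the two closest response distributions. The upper and the lower bound come from a single covariance identity, without saddle points, Fourier transforms or normal approximation. A separate short argument evaluates the constant factor for non-lattice responses. For lattice responses this factor can oscillate. The same method gives the error of Maximum-Likelihood discrimination.

---

A sensory or motor variable is usually represented by many neurons, each too noisy to identify it alone. If the stimulus takes finitely many values, the Mutual Information (MI) between stimulus and responses, $I$, cannot exceed the stimulus entropy, $H$. The quality of the code is then measured by how fast $H-I$ vanishes with the number of neurons, $N$. For independent neurons that need not be identical, Kang and Sompolinsky [1] obtained by a saddle point calculation

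$$\ln(H-I)=-D_*-\tfrac12\ln N+A, \tag{1}$$

where $D_*$ is the smallest Chernoff Distance between the response distributions of two stimuli. They found the same law for the probability of confusion. They did not spell out regularity conditions or the value of $A$. Their paper also rederives a known law for continuous stimuli, which we do not treat.

The link between missing information and decision errors goes back to Rényi [2] and to Hellman and Raviv [3]. For identical observations, the exponent in Eq. (1) is proved in Refs. [4–6]. The factor $N^{-1/2}$ is familiar from the theorem of Bahadur and Rao [7]. The closest work to ours is that of Zhou and Li [8], who obtained this factor for the Bayes error between two product distributions from the Berry–Esseen theorem. Cheng and Liu [9] treat the error for several hypotheses and identical observations, up to constant factors, using strong large deviation theory. The exact prefactor of $H-I$ is known for the scalar Gaussian channel [10]. The shortest proof of Eq. (1) that we can assemble from this literature has three steps: reduce to pairs of stimuli, tilt the distribution, and invoke a quantitative normal approximation. The difficulty lies in the last step.

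In this paper we keep the first two steps, which are standard [7,8,11], and replace the third by a few lines of algebra. We use the leave-one-out identity of Stein's method [12,13], a known source of upper bounds on the probability of an interval. Applied to a weight whose logarithm is Lipschitz, it gives the lower bound at the same time. This proves Eq. (1) with $A$ bounded, which we show is the strongest form valid in general. We then compute $A$ up to $o(1)$ for non-lattice responses.

Let the stimulus $\theta$ take $M\ge2$ values with fixed probabilities $p(\theta)>0$. Given $\theta$, the responses $\mathbf r=(r_1,\dots,r_N)$ have probability (or density) $P_\theta=\prod_jP_{j\theta}(r_j)$, and $\langle\cdots\rangle_\theta$ denotes the corresponding average. The factors may depend on $j$ and on $N$. For each $j$ they have a common support. For an ordered pair $\theta\ne\phi$ the log-likelihood ratio is

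$$S_\phi=\ln\frac{P_\phi}{P_\theta}=\sum_{j=1}^N S_j,\qquad S_j=\ln\frac{P_{j\phi}}{P_{j\theta}},$$

and the Chernoff Distance is

$$D_C(\phi,\theta)=\max_{0\le\alpha\le1}D_\alpha,\qquad D_\alpha=-\sum_j\ln Z_j,\qquad Z_j=\langle e^{\alpha S_j}\rangle_\theta. \tag{2}$$

We write $D_*=\min_{\phi\neq\theta}D_C(\phi,\theta)$, and assume that there are constants $K,\kappa>0$ such that, for all neurons and all ordered pairs,

$$\langle S_j^2\rangle_\theta\le K^2,\qquad D_C(\phi,\theta)\ge\kappa N. \tag{3}$$

Thus no single neuron is decisive, and the distances are extensive. Information is measured in nats; using bits subtracts $\ln\ln2$ from $A$. Throughout, $N$ is large, $c$ and $C$ are positive constants independent of $N$ and $j$, and $a\asymp b$ means $cb\le a\le Cb$.

We first reduce the problem to pairs. The local MI is $I(\theta)=\langle\ln(P_\theta/P)\rangle_\theta$, where $P=\sum_\phi p(\phi)P_\phi$. Hence $H-I=\sum_\theta p(\theta)\Delta(\theta)$, with

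$$\Delta(\theta)=-\ln p(\theta)-I(\theta)=\Big\langle\ln\Big(1+\sum_{\phi\ne\theta}q_\phi e^{S_\phi}\Big)\Big\rangle_\theta,\qquad q_\phi=\frac{p(\phi)}{p(\theta)}.$$

Putting $g_\phi=\ln(1+q_\phi e^{S_\phi})$, we have

$$\Big\langle\max_{\phi\ne\theta}g_\phi\Big\rangle_\theta\le\Delta(\theta)\le\sum_{\phi\ne\theta}\langle g_\phi\rangle_\theta. \tag{4}$$

Now fix a pair, write $S=S_\phi$, and let $\alpha$ be the maximizer in Eq. (2). Define the tilted distribution $Q=\prod_jQ_j$ by

$$Q_j=P_{j\theta}\,e^{\alpha S_j}/Z_j=P_{j\phi}\,e^{-(1-\alpha)S_j}/Z_j. \tag{5}$$

Brackets without a subscript denote averages over $Q$. For any nonnegative function $g$,

$$\langle g(S)\rangle_\theta=e^{-D_C}\big\langle e^{-\alpha S}g(S)\big\rangle. \tag{6}$$

Under $Q$ the $S_j$ are still independent. We check that they have uniform exponential tails, and that their sum has mean zero and a variance $\sigma^2$ of order $N$. Let $S_j^\pm=\max(\pm S_j,0)$. Jensen's inequality, applied to $Z_j=\langle e^{\alpha S_j}\rangle_\theta=\langle e^{-(1-\alpha)S_j}\rangle_\phi$, gives

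$$0\le-\ln Z_j\le\min\big\{\alpha\langle S_j^-\rangle_\theta,\ (1-\alpha)\langle S_j^+\rangle_\phi\big\}\le K\min(\alpha,1-\alpha). \tag{7}$$

Summing over $j$ shows that $\eta\le\alpha\le1-\eta$, where $\eta=\kappa/K$. The maximum is therefore interior, and $\langle S\rangle=-\partial D_\alpha/\partial\alpha=0$. Using the first form of Eq. (5) where $S_j\le0$ and the second where $S_j>0$, we get $\langle e^{\eta|S_j|}\rangle\le2e^K$.

For the variance, note that $P_{j\theta},P_{j\phi}\le e^LQ_j$ on the set $|S_j|\le L$. For any real $b$, one of the two functions $S_j^\pm$ is everywhere at most $|S_j-b|$. Splitting the corresponding average in Eq. (7) at $|S_j|=L$ gives

$$-\ln Z_j\le K^2/L+e^L\big\langle\min(L,|S_j-b|)\big\rangle.$$

Take $L=2K^2/\kappa$, sum over $j$, and apply the Cauchy–Schwarz inequality. For arbitrary constants $b_j$ this yields

$$\sum_j\big\langle\min\{1,(S_j-b_j)^2\}\big\rangle\ge cN. \tag{8}$$

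In terms of the centered variables $X_j=S_j-\langle S_j\rangle$, we have shown that

$$S=\sum_jX_j,\qquad\langle e^{\eta|X_j|}\rangle\le C,\qquad\sigma^2=\sum_j\langle X_j^2\rangle\asymp N. \tag{9}$$

We now come to the central step. We claim that Eq. (9) implies, for every fixed $\lambda>0$,

$$\langle e^{-\lambda|S|}\rangle\asymp N^{-1/2},\qquad\sup_x\,\langle e^{-\lambda|S-x|}\rangle\le CN^{-1/2}. \tag{10}$$

Suppose first that $\lambda\le\eta/2$. Let $w(s)=e^{-\lambda|s-x|}$ and $W(s)=\int_x^sw$. Since $X_j$ has mean zero and is independent of $R_j=S-X_j$,

$$\langle S\,W(S)\rangle=\sum_j\big\langle X_j\,[W(R_j+X_j)-W(R_j)]\big\rangle. \tag{11}$$

A shift of the argument by $y$ changes $w$ by a factor between $e^{-\lambda|y|}$ and $e^{\lambda|y|}$. The $j$-th term therefore lies between the two numbers $\langle X_j^2e^{\pm\lambda|X_j|}\rangle\langle w(R_j)\rangle$. For the same reason $\langle w(S)\rangle$ lies between the two numbers $\langle e^{\pm\lambda|X_j|}\rangle\langle w(R_j)\rangle$, so that $\langle w(R_j)\rangle\asymp\langle w(S)\rangle$. Both sums $\sum_j\langle X_j^2e^{\pm\lambda|X_j|}\rangle$ are of order $N$: each is at most $CN$, and by Cauchy–Schwarz their product is at least $\sigma^4$. Thus, uniformly in $x$,

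$$\langle S\,W(S)\rangle\asymp N\langle w(S)\rangle. \tag{12}$$

The left side is easy to estimate, because $W$ is essentially a sign function. Since $|W|\le1/\lambda$, it is at most $\sigma/\lambda$, which gives the upper bounds in Eq. (10). For $x=0$ we have $sW(s)\ge|s|/\lambda-1/\lambda^2$. Also $\langle S^4\rangle\le3\sigma^4+CN$, so Hölder's inequality gives $\langle|S|\rangle\ge\sigma^3/\langle S^4\rangle^{1/2}\ge c\sqrt N$. This proves the lower bound.

For $\lambda>\eta/2$ the upper bounds follow by monotonicity. The lower bound follows from Hölder's inequality for $m(\lambda)=\langle e^{-\lambda|S|}\rangle$, namely $m(\eta/2)\le m(\eta/4)^{1-\tau}m(\lambda)^\tau$ with $\tau=\eta/(4\lambda-\eta)$. This establishes Eq. (10).

By Eq. (6), $\langle g_\phi\rangle_\theta=e^{-D_C}\langle f(S)\rangle$, where

$$f(s)=e^{-\alpha s}\ln(1+q_\phi e^s),\qquad ce^{-|s|}\le f(s)\le Ce^{-\eta|s|/2}. \tag{13}$$

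Hence $\langle g_\phi\rangle_\theta\asymp N^{-1/2}e^{-D_C}$, and Eq. (4) gives our main result. *Under the conditions (3),*

$$\begin{aligned}\ln\Delta(\theta)&=-\min_{\phi\ne\theta}D_C(\phi,\theta)-\tfrac12\ln N+O(1),\\ \ln(H-I)&=-D_*-\tfrac12\ln N+O(1).\end{aligned} \tag{14}$$

These are Eqs. (16) and (17) of Ref. [1]. Nothing has been assumed about ties between pairs or about the arithmetic of the responses.

We next evaluate $A$. For this purpose only, we add a non-lattice condition: for every ordered pair and every $t\ne0$,

$$\limsup_{N\to\infty}\frac1N\sum_j\big|\langle e^{itS_j}\rangle_\theta\big|<1. \tag{15}$$

Two things are needed, the precise size of a pair term and the size of the gap in Eq. (4).

For the pair term, let $\chi(t)=\langle e^{itS}\rangle=\prod_j\chi_j(t)$ and fix $T>0$. Then

$$|\chi(t)|\le e^{-cNt^2}\qquad(|t|\le T), \tag{16}$$

with $c$ depending on $T$. Indeed, Taylor expansion gives $|\chi(t)|^2\le\exp(-\sigma^2t^2+CN|t|^3)$, which suffices for $|t|\le\delta$ with $\delta$ small. The average in Eq. (15) is $K$-Lipschitz in $t$, so that condition holds uniformly on $\delta\le|t|\le T$. For any $L$, using again $P_{j\theta}\le e^LQ_j$ on $|S_j|\le L$,

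$$1-|\chi_j(t)|=\min_b\,\langle1-\cos(tS_j-b)\rangle\ge e^{-L}\big(1-|\langle e^{itS_j}\rangle_\theta|-2K^2/L^2\big).$$

Taking $L$ large and summing over $j$ gives $|\chi(t)|\le e^{-cN}$ on this range, and Eq. (16) follows.

We now use the classical smoothing argument for local limit theorems [14]. Let $f$ be any Lipschitz function with $|f|,|f'|\le Ce^{-\eta|s|/2}$, and put $\hat f(t)=\int f(s)e^{-its}ds$. By Eq. (10), $u(x)=\sigma\langle f(S+x)\rangle$ is bounded and Lipschitz, uniformly in $N$. The probability density $k(y)=(1-\cos y)/\pi y^2$ has Fourier transform $\max(1-|t|,0)$, so

$$\int u(y/T)\,k(y)\,dy=\frac{\sigma}{2\pi}\int_{-T}^{T}\Big(1-\frac{|t|}{T}\Big)\hat f(t)\chi(t)\,dt.$$

The left side differs from $u(0)$ by at most $C\int\min(1,|y|/T)k(y)dy$, which vanishes as $T\to\infty$, uniformly in $N$. On the right, put $t=v/\sigma$. Taylor expansion and Eq. (9) give $\chi(v/\sigma)\to e^{-v^2/2}$, and $|\hat f(t)-\hat f(0)|\le C|t|$. By Eq. (16) and dominated convergence, the right side is $\hat f(0)/\sqrt{2\pi}+o(1)$ for fixed $T$. Therefore, uniformly over such $f$,

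$$\langle f(S)\rangle=\frac{\int f+o(1)}{\sqrt{2\pi}\,\sigma}. \tag{17}$$

The function in Eq. (13) is of this kind. Integration by parts and Euler's integral give

$$\int f=\frac{q_\phi^\alpha}{\alpha}\int_0^\infty\frac{y^{-\alpha}\,dy}{1+y}=\frac{\pi q_\phi^\alpha}{\alpha\sin\pi\alpha}.$$

The gap in Eq. (4) is at most the sum of $\langle\min(g_\phi,g_\psi)\rangle_\theta$ over distinct $\phi,\psi\ne\theta$. We show that these terms are exponentially negligible, using only the bound $0\le g_\phi\le Ce^{\rho S_\phi}$, valid for all $\frac13\le\rho\le1$. The tilted distributions of the three pairs are

$$Q\propto P_\theta e^{\alpha S_\phi},\qquad Q'\propto P_\theta e^{\beta S_\psi},\qquad Q''\propto P_\theta e^{(1-\gamma)S_\phi+\gamma S_\psi},$$

where $\alpha,\beta,\gamma\in[\eta,1-\eta]$ and each normalizing factor is at least $e^{D_*}$. Let $\mu=(\alpha+1-\gamma)/3$ and $\nu=(\beta+\gamma)/3$. Taking $\rho=\mu+\nu$ gives $\min(g_\phi,g_\psi)\le Ce^{\mu S_\phi+\nu S_\psi}$, and so

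$$\langle\min(g_\phi,g_\psi)\rangle_\theta\le Ce^{-D_*}\prod_j\int(Q_jQ_j'Q_j'')^{1/3}. \tag{18}$$

Put $U_j=\ln(Q_j'/Q_j)$ and $V_j=\ln(Q_j''/Q_j)$. For $y,z>0$,

$$1+y^3+z^3-3yz=\tfrac12(1+y+z)\big[(1-y)^2+(1-z)^2+(y-z)^2\big].$$

Setting $y=e^{U_j/3}$ and $z=e^{V_j/3}$, and averaging over $Q_j$, we find

$$1-\int(Q_jQ_j'Q_j'')^{1/3}\ge c\,\big\langle\min(1,U_j^2+V_j^2)\big\rangle.$$

In the combination $\beta V_j-\gamma U_j$ the log-likelihood of $\psi$ cancels, leaving, for some constant $b_j$,

$$\beta V_j-\gamma U_j=\big[\alpha\gamma(1-\beta)+\beta(1-\alpha)(1-\gamma)\big](S_j-b_j).$$

The coefficient is at least $2\eta^3$, so $U_j^2+V_j^2\ge c(S_j-b_j)^2$. By Eq. (8), the product in Eq. (18) is at most $e^{-cN}$.

The pair terms can therefore be added. Exchanging $\theta$ and $\phi$ replaces $\alpha$ by $1-\alpha$ and leaves $\sigma$ unchanged. We conclude that, *under the conditions (3) and (15),*

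$$e^{A}=\sqrt{\frac\pi2}\sum_{\{\theta,\phi\}}\frac{p(\theta)^{1-\alpha}p(\phi)^{\alpha}}{\alpha(1-\alpha)\sin\pi\alpha}\,\frac{\sqrt N}{\sigma}\,e^{D_*-D_C(\phi,\theta)}+o(1), \tag{19}$$

where the sum is over unordered pairs, each with its own $\alpha$ and $\sigma$. In particular, $A$ tends to a constant whenever $\alpha$, $\sigma^2/N$ and $e^{D_*-D_C}$ converge for every pair. For identical neurons this convergence is automatic, and only the closest pairs survive.

The conditions (3) are uniform versions of the scaling used in Ref. [1], where the mean and covariance of the log-likelihoods are of order $N$. In fact, given the first condition, the second is equivalent to an extensive Kullback–Leibler distance $D_{KL}=-\langle S\rangle_\theta$. This is because $D_C\le D_{KL}$ by Jensen's inequality, while $\partial^2Z_j/\partial\alpha^2\le2K^2$ gives $D_\alpha\ge\alpha D_{KL}-\alpha^2K^2N$.

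Some such condition is necessary. If each neuron either names the stimulus or stays silent, with equal probabilities, then $H-I=2^{-N}H$ and $D_*=N\ln2$, with no logarithmic term. Unequal supports are nevertheless allowed whenever $\eta\le\alpha\le1-\eta$ and Eq. (9) hold. In that case $Q$ lives on the intersection of the supports, and the proof of Eq. (14) is unchanged.

As an example, consider the binary and Poisson populations simulated in Ref. [1]. Their mean responses are drawn independently for each neuron and lie in a compact subset of $(0,1)$ or $(0,\infty)$, so the first condition in (3) holds. The second holds almost surely for large $N$, by the law of large numbers applied to $D_{1/2}$. Moreover, $S_j$ is an affine function of $r_j$ whose slope $h_j$ has a continuous distribution, and $|\langle e^{itS_j}\rangle_\theta|<1$ unless $th_j\in2\pi\mathbb Z$. The law of large numbers at rational $t$, together with the Lipschitz bound, gives Eq. (15) almost surely. Thus Eqs. (14) and (19) apply to almost every realization.

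Without a condition such as (15), the term $A$ need not converge. Take two equally likely stimuli and identical binary neurons that fire with probabilities $1/(1+e^{\pm h})$. Then $\alpha=\frac12$, and under $Q$ the variable $S$ is a symmetric random walk with step $h$. By Stirling's formula,

$$e^A=\sqrt{2/\pi}\sum_{n\equiv N\ (\mathrm{mod}\ 2)}e^{-nh/2}\ln(1+e^{nh})+o(1).$$

As $h\to\infty$ the sum over even $n$ tends to $\ln2$ and the sum over odd $n$ tends to zero. For a large fixed $h$, therefore, $A$ alternates between two different limits, and the $O(1)$ in Eq. (14) cannot be replaced by a constant plus $o(1)$.

The same estimates govern discrimination. Let $P_C(\theta)$ be the probability that the Maximum-Likelihood discriminator errs when the stimulus is $\theta$, with ties broken in any way, and let $P_C=\sum_\theta p(\theta)P_C(\theta)$. An error requires $S_\phi\ge0$ for some $\phi\ne\theta$. Also, the decision made at any $\mathbf r$ is wrong for at least one member of each pair. Hence

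$$P_C(\theta)\le\sum_{\phi\ne\theta}\langle\mathbf 1(S_\phi\ge0)\rangle_\theta,\qquad P_C(\theta)+P_C(\phi)\ge\langle\min(1,e^{S_\phi})\rangle_\theta.$$

After the tilt (6), the first weight is at most $e^{-\eta|s|}$ and the second is at least $e^{-|s|}$. Equation (10) then gives Eq. (22) of Ref. [1]: *under the conditions (3),*

$$\ln P_C=-D_*-\tfrac12\ln N+A',\qquad A'=O(1). \tag{20}$$

To find $A'$ under condition (15), note that $P_C(\theta)$ lies between the values of $\langle\max_\phi g_\phi\rangle_\theta$ for $g_\phi=\mathbf 1(S_\phi>0)$ and for $g_\phi=\mathbf 1(S_\phi\ge0)$. Both choices obey $g_\phi\le e^{\rho S_\phi}$, so by Eq. (18) the maximum may be replaced by the sum. Bound the step from above and below by linear ramps of width $\epsilon$. Equation (17) applies to the resulting weights, with $\int f=1/\alpha+O(\epsilon)$. Letting $N\to\infty$ and then $\epsilon\to0$,

$$e^{A'}=\frac1{\sqrt{2\pi}}\sum_{\{\theta,\phi\}}\Big[\frac{p(\theta)}{\alpha}+\frac{p(\phi)}{1-\alpha}\Big]\frac{\sqrt N}{\sigma}\,e^{D_*-D_C(\phi,\theta)}+o(1). \tag{21}$$

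In conclusion, the saturation law of Ref. [1] follows from a change of measure and one identity. The change of measure produces $e^{-D_C}$. The identity (11) converts the weight of the rare responses with $S\approx0$ into the ratio $\langle|S|\rangle/N$, which is of order $N^{-1/2}$. The arithmetic of the responses and the number of closest pairs affect only the bounded terms $A$ and $A'$, which for non-lattice populations are given by Eqs. (19) and (21).

---

[1] K. Kang and H. Sompolinsky, Phys. Rev. Lett. **86**, 4958 (2001); arXiv:cond-mat/0101161.

[2] A. Rényi, "On the amount of missing information and the Neyman–Pearson lemma," in *Research Papers in Statistics: Festschrift for J. Neyman* (Wiley, 1966).

[3] M. E. Hellman and J. Raviv, IEEE Trans. Inf. Theory **16**, 368 (1970).

[4] F. Kanaya and T. S. Han, IEEE Trans. Inf. Theory **41**, 1988 (1995).

[5] B. Wu, A. B. Wagner, I. Issa, and G. E. Suh, arXiv:2005.06033.

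[6] V. A. Rameshwar and N. Weinberger, arXiv:2405.07264.

[7] R. R. Bahadur and R. Ranga Rao, Ann. Math. Statist. **31**, 1015 (1960).

[8] Z. Zhou and P. Li, arXiv:1812.11269.

[9] H.-C. Cheng and P.-C. Liu, arXiv:2606.06246.

[10] A. Alvarado, F. Brännström, E. Agrell, and T. Koch, IEEE Trans. Inf. Theory **60**, 1061 (2014).

[11] H. Chernoff, Ann. Math. Statist. **23**, 493 (1952).

[12] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method* (Springer, 2011).

[13] L. Goldstein and G. Reinert, Ann. Appl. Probab. **7**, 935 (1997).

[14] C. Stone, Ann. Math. Statist. **36**, 546 (1965).
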